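# Sampling Linear Extensions in Almost Linear Time after Polynomial Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of drawing many random linear extensions of one partial order, given as an acyclic digraph with $n$ nodes and $m$ arcs. The best published bound is $O(n^2\log n)$ operations per sample, however sparse the digraph. We show that after randomized polynomial-time preprocessing, independent and almost uniform linear extensions can be drawn with $(n+m)\,n^{o(1)}$ expected operations each, in exact real arithmetic. The result extends to polytopes cut from the unit cube by difference constraints, provided they contain a cube of inverse-polynomial side. It rests on a structure theorem for these polytopes: the covariance matrix is dominated by a product $\Phi\Phi^\top$, where $\Phi$ has $n^{o(1)}$ nonzeros per row and overestimates the variances of the constraints by only an $n^{o(1)}$ factor on average.

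## 1. Introduction

Randomized counting schemes spend most of their time drawing samples, usually a great many from each distribution they visit. It is then natural to analyze the instance once and reuse the outcome for every sample. In artificial intelligence this division of labor is known as knowledge compilation (Darwiche & Marquis, 2002). For #P-hard problems, the known exact compilers take superpolynomial time. Markov chains avoid that cost, but typically charge a large polynomial for each sample.

Here we consider sampling the linear extensions of a partial order, that is, the topological orderings of an acyclic digraph with $n$ nodes and $m$ arcs. One such ordering can be found in time $O(n+m)$. A random one has been far more expensive. Karzanov and Khachiyan (1991) showed that a chain of adjacent swaps mixes in polynomial time, and later work reduced the cost of a sample to $O(n^3\log n)$ (Bubley & Dyer, 1999; Wilson, 2004; Huber, 2006). Recently, Wang (2026) obtained $O(n^2\log(n/\delta))$ operations per sample for error $\delta$, after $O(n(n+m))$ preprocessing. The bounds for general polytopes and convex bodies are no better, even when a good coordinate system is supplied (Gu et al., 2026; Liu et al., 2026). Merely applying a dense change of coordinates takes $n^2$ operations.

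Our starting point is the study of practical counting schemes by Talvitie and Koivisto (2024). One of their schemes compiles a poset by exponential-time dynamic programming and then draws each sample in time $O(n^2)$. Their most scalable scheme replaces orderings by points of a *constrained hypercube*, a polytope defined by difference constraints. Moreover, many of their instances are very sparse: the Bayesian networks have about $1.5n$ arcs. Together these observations suggest a question: *Can polynomial preprocessing make a random linear extension almost as cheap as an arbitrary one?*

We will show that it can. We count operations on exact real numbers, as specified in Section 2.

**Theorem 1.** *There is a randomized algorithm that, given an acyclic digraph with $n$ nodes and $m$ arcs and a $\delta\in(0,1/2)$, constructs in time polynomial in $n$ and $\log\delta^{-1}$ a sampler with the following properties.*

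*(i) Calls to the constructed sampler return independent, identically distributed linear extensions. With probability at least $1-\delta$ over the construction, their distribution is within total variation distance $\delta$ of uniform.*

*(ii) The expected number of operations per call, averaged over the construction and the call, is*
$$(n+m)\,\exp\big(O(\log^{2/3}n\,\log\log n)\big)\,\log^{O(1)}\delta^{-1}.$$

*The same holds for sampling points of a constrained hypercube with $m$ constraints, given with an inscribed axis-parallel cube of side $n^{-O(1)}$.*

For inverse-polynomial $\delta$, this improves the cost per sample polynomially whenever $m\le n^{2-\Omega(1)}$. For sparse digraphs it matches the length of the output up to a factor $n^{o(1)}$. The preprocessing is slower than Wang's sampler, so the gain appears only when many samples are needed.

The proof has two parts. In Section 3 we show that the covariance matrix of the polytope, although generally dense, is dominated by one with a very sparse square root, which we call a *frame*. This is our main technical contribution. In Section 4 we run Hamiltonian dynamics in the coordinates of the frame. Domination makes the dynamics mix in polylogarithmic time, and sparsity lets us process each collision with the boundary in $n^{o(1)}$ operations. Section 2 collects the background, and Section 5 discusses limitations and open questions.

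## 2. Preliminaries

This section fixes notation and records known results and their direct consequences.

We assume that $n$ exceeds a suitable constant. The notation $\tilde O$ hides powers of $\log n$. We write $\kappa$ for any bound of the form $\exp(O(\log^{2/3}n\log\log n))$. An operation is a memory access, an arithmetic operation, a comparison, a square root, or a draw from one of a few fixed distributions, such as the uniform and the Gaussian.

### 2.1 Constrained Hypercubes

Let $|V|=n$ and $V_0:=V\cup\{0\}$, and put $x_0:=0$. For a set $E$ of ordered pairs of distinct elements of $V_0$, let
$$\Omega:=\{x\in\mathbb R^V: x_u-x_v\le s_{uv}\text{ for all }(u,v)\in E\}.$$
We assume that $E$ includes the constraints $0\le x_v\le1$, and from now on $m:=|E|\ge 2n$. We also assume that $\Omega$ contains a known axis-parallel cube of side $n^{-O(1)}$. The *slack* of $e=(u,v)$ is $g_e(x):=s_{uv}-x_u+x_v$.

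For a digraph, we take one constraint $x_u\le x_v$ per arc. Any linear extension then gives an inscribed cube of side $1/n$, and sorting the coordinates of a uniform point of $\Omega$ gives a uniform linear extension (Stanley, 1986). Thus it suffices to sample from $\Omega$.

Let $X$ follow the uniform distribution $\mu$ on $\Omega$, let $\Sigma$ be its covariance matrix, and define
$$D(u,v):=\operatorname{Var}(X_u-X_v)\le 1 .$$
The inscribed cube implies $\Sigma\succeq n^{-O(1)}I$, since the width of a convex body in any direction is $O(n)$ standard deviations (Kannan et al., 1995).

### 2.2 Basics of Log-Concave Distributions

We use the following facts about log-concave distributions (Lovász & Vempala, 2006, 2007). Marginals and convolutions are log-concave. A variable of unit variance has density at most $1$ and exponential tails. A planar distribution with identity covariance has density $O(1)$. The distribution $\mu$, and its Gaussian reweightings below, can be sampled with error $\epsilon$ in time polynomial in $n$ and $\log\epsilon^{-1}$.

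We also need two inequalities for a random vector $Y$ with log-concave density $e^{-U}$. The first is
$$\mathbf E|f(Y)-\mathbf Ef(Y)|=O\big(\sqrt{\operatorname{tr}\operatorname{Cov}Y}\big)\,\mathbf E|\nabla f(Y)| \tag{1}$$
(Kannan et al., 1995; Bobkov, 1999). The second, due to Brascamp and Lieb (1976), is $\operatorname{Var}f\le\mathbf E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$, valid when $U$ is smooth with positive definite Hessian on its convex domain.

**Theorem 2** (Covariance under noise; Klartag & Lehec, 2025)**.** *There is a constant $C_0$ with the following property. Let $Y$ be log-concave in dimension at most $n$ with covariance $\Sigma_Y$, and let $t\le 1/(C_0\log^2n)$. Observe $Y$ with independent additive Gaussian noise of covariance $\Sigma_Y/t$, and let $A_t$ be the conditional covariance of $Y$. Then $A_t\preceq2\Sigma_Y$ with probability at least $1-e^{-1/(C_0t)}$.*

**Lemma 3** (Truncated Brascamp–Lieb)**.** *Let $Y$ be as above, with a smooth positive density $e^{-U}$, and let $t=1/(C_0\log^2n)$. Then*
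$$\mathbf E\big[(\nabla^2U(Y)+t\Sigma_Y^{-1})^{-1}\big]\succeq\Sigma_Y/2 .$$

*Proof.* We may assume $\Sigma_Y=I$. It is standard that $A_s\preceq I/s$ and $\frac{d}{ds}\mathbf EA_s=-\mathbf EA_s^2$ (Klartag & Lehec, 2025). By Theorem 2, $\mathbf E\|A_s\|^2\le4+s^{-2}e^{-1/(C_0s)}=O(1)$ for $s\le t$, whence $\mathbf EA_t\succeq I/2$. Given the observation, the potential of $Y$ has Hessian $\nabla^2U+tI$. Bound $A_t$ by the Brascamp–Lieb inequality and take expectations. □

### 2.3 Noisy Observations of Coordinates

Let $\tilde\Omega:=\Omega+\mathbb R\mathbf 1\subseteq\mathbb R^{V_0}$. For a nonempty set $T\subseteq V_0$ of *terminals* and $R>0$, define the *potential* $U:\mathbb R^T\to\mathbb R$ by
$$e^{-U(y)}:=\int_{\tilde\Omega}e^{-|y-x_T|^2/(2R)}\,dx .$$
We call the normalized integrand the *posterior* given $y$, and put $Q(y):=\operatorname{Cov}(x_T\mid y)/R$.

Let $Y:=X_T+\sqrt R\,G$, where $G$ is an independent standard Gaussian. Both $U$ and $Q$ are invariant under adding a constant to all coordinates. We therefore regard $Y$ modulo constants, as a vector in $\mathbf 1^\perp$. There its density is proportional to $e^{-U}$, and conditioning on it gives the posterior.

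**Lemma 4** (Positive correlations)**.** *The matrix $Q(y)$ is symmetric and stochastic, and $\nabla^2U=(I-Q)/R$. The function $U$ is convex and submodular, with $\nabla^2U\preceq I/R$. Moreover, $D$ is a metric on $V_0$.*

*Proof.* The set $\tilde\Omega$ is closed under coordinatewise minima and maxima. Hence the posterior density is log-supermodular, and its covariances are nonnegative (Karlin & Rinott, 1980). Differentiation gives the formula for $\nabla^2U$, and invariance gives $Q\mathbf1=\mathbf1$. The properties of $U$ follow, since also $Q\succeq 0$. Likewise, the vector $(X_u-X_w)_{u\ne w}$ is uniform on a sublattice. Thus $\operatorname{Cov}(X_u-X_w,X_v-X_w)\ge0$, which is the triangle inequality for $D$. □

## 3. Sparse Frames

This section proves the structure theorem. We write $\Phi_v$ for a row of $\Phi$.

**Theorem 5** (Sparse frame)**.** *For $\Omega$ as in Section 2.1, there is a matrix $\Phi$ with rows indexed by $V$ such that, with $\Phi_0:=0$,*

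*(i) every row has at most $\kappa$ nonzeros;*

*(ii) $\Sigma\preceq\Phi\Phi^\top$;*

*(iii) $\sum_{(u,v)\in E}|\Phi_u-\Phi_v|^2/D(u,v)\le\kappa m$.*

*If $\kappa$ is multiplied by $O(\log\epsilon^{-1})$, such a matrix can be found with probability $1-\epsilon$ in time polynomial in $n$ and $\log\epsilon^{-1}$.*

We begin with terminals that form well-separated clusters in the metric $D$ (Section 3.1). We handle them by repeatedly passing to a much smaller set of representatives, in the spirit of multigrid Monte Carlo (Goodman & Sokal, 1989); see Section 3.2. We then reduce the general case to this one (Section 3.3). Throughout,
$$p:=\exp(-\log^{1/3}n),\qquad R:=p^{-6},\qquad t:=1/(C_0\log^2n).$$

### 3.1 Separated Systems

A *separated system* is a set $T\subseteq V_0$ partitioned into *clusters* such that $D\le1$ within clusters and $D\ge p^{-24}$ between clusters. We fix an arbitrary *root* in each cluster. A vector $b\in\mathbb R^T$ is *balanced* if it sums to zero on every cluster.

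A *frame of weight $\omega$* for the system is a matrix $\Phi$ with rows indexed by $T$ such that
$$\operatorname{Var}(b\cdot X_T)\le|\Phi^\top b|^2\quad\text{for all balanced }b,$$
and every row has at most $\omega$ nonzeros and squared norm at most $\omega$. A singleton cluster can be given a zero row and dropped.

We will repeatedly split a linear form into $j$ parts, find a matrix for each part, place these matrices in disjoint columns, and multiply by $\sqrt j$. We call this *stacking*. It is valid because the variance of a sum of $j$ terms is at most $j$ times the sum of their variances. In particular, at the price of a factor $O(\log n)$ in the weight, we may assume that a system is *regular*: all its clusters have sizes in $[N,2N)$ for some $N\ge2$.

The key fact is that a random step according to $Q$ rarely leaves its cluster. We prove this in Appendix A.1.

**Proposition 6** (Little leakage)**.** *In a regular separated system,*
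$$\mathbf E\sum_{u,v\text{ in different clusters}}Q_{uv}(Y)=\tilde O(p)\,|T| .$$

### 3.2 Random Coarsening

Algorithm 1 assigns to each terminal a representative in its own cluster. It needs $Q$ only approximately.

---

**Algorithm 1** Coarsening

**Input:** A regular separated system $T$.
**Output:** A set $T'\subseteq T$ and a map $r:T\to T'$.

1. Draw $Y$, and obtain a nonnegative $\hat Q$ with $Q(Y)-n^{-2}\le\hat Q\le Q(Y)$ entrywise.
2. Mark all roots, and mark every other terminal independently with probability $p$.
3. For each $u\in T$, let $\hat\sigma_u$ be the sum of $\hat Q_{uv}$ over the marked $v$ in the cluster of $u$. If $\hat\sigma_u\ge p^2/2$, let $r(u)$ be such a $v$, chosen with probability $\hat Q_{uv}/\hat\sigma_u$. Otherwise $u$ *fails* and $r(u):=u$.
4. Let $T'$ consist of the marked and the failed terminals.

---

**Lemma 7** (Shrinkage)**.** *After dropping singleton clusters, $T'$ has expected size $\tilde O(p)|T|$.*

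*Proof.* Let $\varrho(y)$ be the largest posterior variance of $x_v-x_c$, where $v\in T$ and $c$ is the root of $v$. Exponential tails give $\mathbf E\varrho(Y)=O(\log^2n)$. So $\varrho\le p^{-2}$ except with probability $\tilde O(p^2)$. In that case, since $\operatorname{Var}(x_u\mid y)\le R$, the Cauchy–Schwarz inequality gives
$$|Q_{uv}-Q_{uc}|\le\sqrt{\varrho/R}\le p^2 .$$

Fix such a $y$, and consider a terminal $u$ whose row of $Q$ has mass at least $1/2$ in its own cluster, with root $c$. Define $\sigma_u$ like $\hat\sigma_u$ but using $Q$. Then $u$ can fail only if $\sigma_u<p^2$. This is impossible if $Q_{uc}\ge p^2$. Otherwise $Q_{uv}\le2p^2$ throughout the cluster. Over the marks, $\sigma_u$ then has mean $\bar\sigma\ge p/2$ and variance at most $2p^2\bar\sigma$. By Chebyshev's inequality, $u$ fails with probability at most $8p^2/\bar\sigma\le16p$.

By Proposition 6, the expected number of the remaining terminals is $\tilde O(p)|T|$. Thus $T'$ has $\tilde O(p)|T|$ non-roots in expectation. Its non-singleton clusters contain at most twice as many terminals. □

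Next we show that a few independent coarsenings together capture all the variance. For $b\in\mathbb R^T$, write $r_*b:=\sum_ub_ue_{r(u)}$, where $e_v$ is a unit vector. If $b$ is balanced, then so is $r_*b$.

**Lemma 8** (Domination)**.** *Let $r_1,\dots,r_L$ be independent outputs of Algorithm 1, for a suitable $L=\tilde O(1)$, and let $\beta:=4p^{-8}$. With probability at least $1-n^{-10}$, every balanced $b$ satisfies*
$$\operatorname{Var}(b\cdot X_T)\le\sum_{i=1}^L\Big(\beta|b|^2+\frac Rt\,|r_{i*}b|^2+\frac1t\operatorname{Var}(r_{i*}b\cdot X_T)\Big).$$

*Proof.* We work in $\mathbf 1^\perp$. Let $\Sigma_Y$ be the covariance of $Y$, so that $b^\top\Sigma_Yb=\operatorname{Var}(b\cdot X_T)+R|b|^2$. For one output $r$, define the symmetric matrix $Z$ by $\theta^\top Z\theta:=\sum_u(\theta_u-\theta_{r(u)})^2$. By step 3 and Lemma 4,
$$\mathbf E[\theta^\top Z\theta\mid Y]\le2p^{-2}\sum_{u,v}Q_{uv}(\theta_u-\theta_v)^2=\beta\,\theta^\top\nabla^2U(Y)\,\theta .$$

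Put $M:=(Z/\beta+t\Sigma_Y^{-1})^{-1}$. Inversion is operator convex and decreasing, so Lemma 3 gives $\mathbf EM\succeq\Sigma_Y/2$. On the other hand, $0\preceq M\preceq\Sigma_Y/t$ always. The matrix Chernoff bound (Tropp, 2012) shows that $L=O(t^{-1}\log n)$ independent copies satisfy $\sum_iM_i\succeq\Sigma_Y$ with the stated probability.

Finally, $b\cdot\theta=\sum_ub_u(\theta_u-\theta_{r(u)})+r_*b\cdot\theta$. Bounding the two parts separately,
$$b^\top Mb=\max_\theta\big(2b\cdot\theta-\theta^\top M^{-1}\theta\big)\le\beta|b|^2+t^{-1}(r_*b)^\top\Sigma_Y(r_*b).$$
Summing over the copies completes the proof. □

**Proposition 9.** *Every separated system has a frame of weight $\kappa$.*

*Proof.* Let $\omega(k)$ be the weight needed for systems with at most $k$ terminals in non-singleton clusters. Thus $\omega(k)=0$ for $k<2$.

Consider a regular system with at most $k$ terminals and draw $L$ coarsenings. By Lemma 7 and Markov's inequality, with probability at least $1/2$ each of them leaves at most $\sqrt p\,k$ terminals in non-singleton clusters. Repeat until this happens, which at most doubles the failure probability in Lemma 8. Recursively find frames $\Phi^{(i)}$ for the smaller systems. Let row $u$ of $\Phi$ be the concatenation, over $i$, of
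$$\sqrt\beta\,e_u,\qquad\sqrt{R/t}\;e_{r_i(u)},\qquad t^{-1/2}\,\Phi^{(i)}_{r_i(u)} .$$
By Lemma 8, this is a frame. After stacking the size classes, we have
$$\omega(k)\le\tilde O(1)\big(p^{-8}+\omega(\sqrt p\,k)\big).$$
The recursion has depth $O(\log^{2/3}n)$, which gives the claim. □

### 3.3 From Clusters to the Whole Polytope

Let $\hat D$ be any metric with $D\le\hat D\le2D$. We first treat a list of short pairs, using the classical ball-growing argument (Awerbuch, 1985).

**Lemma 10** (Short pairs)**.** *Let $(u_j,v_j)_j$ be pairs with $\hat D(u_j,v_j)\le\lambda$. There is a matrix $\Psi$ with one row per pair such that $\operatorname{Var}\sum_jb_j(X_{u_j}-X_{v_j})\le|\Psi^\top b|^2$ for all $b$. Each row has at most $\kappa$ nonzeros and squared norm at most $\kappa\lambda$.*

*Proof.* Put $I:=\lceil\log^{1/3}n\rceil$, $F:=(n+1)^{1/I}$, and $\lambda_i:=(20p^{-24})^i\lambda$. Write $B(u,\cdot)$ for closed balls in $\hat D$. Every $u$ has an $i<I$ with $|B(u,\lambda_{i+1})|\le F|B(u,\lambda_i)|$. Classify each pair by this $i$ and by $\lfloor\log_2|B(u,\lambda_i)|\rfloor$, where $u$ is its first endpoint.

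Within one class, choose a maximal set of first endpoints at mutual distance greater than $2\lambda_i$, and call them centers. Assign each pair to a center within distance $2\lambda_i$ of its first endpoint. The balls of radius $\lambda_i$ around the centers are disjoint, and their sizes agree up to a factor of $2$. Hence at most $2F$ centers lie within distance $\lambda_{i+1}-\lambda_i$ of any center. Greedily color the centers with at most $2F$ colors so that centers of equal color are farther apart than that.

For one color, let the endpoints of the pairs assigned to a center form a cluster. They lie within distance $3\lambda_i$ of the center. Therefore $D\le6\lambda_i$ within clusters, and $D\ge(\lambda_{i+1}-7\lambda_i)/2\ge6\lambda_ip^{-24}$ between clusters. After rescaling $X$ by $(6\lambda_i)^{-1/2}$, this is a separated system. Take its frame $\Phi$ from Proposition 9 and give the pair $(u,v)$ the row $\sqrt{6\lambda_i}\,(\Phi_u-\Phi_v)$.

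Finally, stack the $\tilde O(F)$ combinations of class and color. Both $F$ and $\lambda_I/\lambda$ are $\exp(O(\log^{2/3}n))$, so the bounds follow. □

*Proof of Theorem 5, existence.* The construction of Fakcharoenphol et al. (2004) yields, in polynomial time, random nested partitions $\mathcal P_j$ of $V_0$, running from singletons to the whole set. The parts of $\mathcal P_j$ have $\hat D$-diameter at most $2^j$, and for all $u,v$,
$$\mathbf E\sum_{j:\ \mathcal P_j\text{ separates }u,v}2^j=O(\log n)\,\hat D(u,v).\tag{2}$$
There are $O(\log n)$ levels, since nonzero distances lie between $n^{-O(1)}$ and $2$.

Choose a representative in every part, and let $c_j(v)$ represent the part of $v$ in $\mathcal P_j$. Up to a term common to all $v$,
$$X_v=\sum_j\big(X_{c_j(v)}-X_{c_{j+1}(v)}\big).$$
Apply Lemma 10 to the pairs of level $j$, one for each part, with $\lambda=2^{j+1}$. Give each $v$ the row of its part, and stack the levels. Then $\operatorname{Var}(b\cdot X)\le|\Phi^\top b|^2$ for every $b\in\mathbb R^{V_0}$ that sums to zero. Subtracting $\Phi_0$ from all rows gives (i) and (ii).

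The rows $\Phi_u$ and $\Phi_v$ agree on the levels that do not separate $u$ and $v$. So (2) gives $\mathbf E|\Phi_u-\Phi_v|^2\le\kappa D(u,v)$. By Markov's inequality, (iii) holds with probability at least $9/10$. □

### 3.4 Implementation

It remains to verify the algorithmic claim of Theorem 5. Using independent samples and medians, we find numbers between $D(u,v)$ and $2D(u,v)$ for all pairs, with probability $1-\epsilon/2$. Because $D$ is a metric, their shortest-path closure is a valid $\hat D$.

One attempt at the construction calls Algorithm 1 at most $\kappa$ times in expectation. Each call needs a sample of $Y$ and the posterior covariances to inverse-polynomial accuracy. All scales are polynomially bounded, so general log-concave samplers provide these in polynomial time with failure probability $n^{-10}$. Shifting the estimates down and truncating at zero gives $\hat Q$. Hence an attempt with a polynomial time limit succeeds with probability at least $1/2$.

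We make $O(\log\epsilon^{-1})$ attempts and discard those that violate (i), or violate (iii) with $\hat D$ in place of $D$. We concatenate the columns of the others. Property (ii) holds as soon as it holds for one of them.

## 4. The Sampler

Let $\epsilon$ be a small constant times $\delta^2$, and now let $t:=1/(C_0\log^2(n/\epsilon))$. The preprocessing stores one sample from $\mu$, drawn with error $\epsilon$, and the matrix of Theorem 5 multiplied by $t^{-1/2}$. Thus
$$\Sigma\preceq t\,\Phi\Phi^\top,\tag{3}$$
and (i) and (iii) hold with $\bar\kappa:=\kappa\log^{O(1)}\epsilon^{-1}$ in place of $\kappa$. After deleting zero columns, $\Phi$ has $d\le\bar\kappa n$ columns.

Let $\gamma$ be the standard Gaussian on $\mathbb R^d$. For $y\in\mathbb R^V$, let $\gamma_y$ be $\gamma$ conditioned on the polyhedron $B_y:=\{\xi:y+\Phi\xi\in\Omega\}$. Algorithm 2 uses a large constant multiple $J$ of $\log(n/\epsilon)$ and a high constant power $\eta$ of $\epsilon/n$. If it aborts, it returns the stored point.

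---

**Algorithm 2** The frame sampler

**Input:** The frame $\Phi$ and the stored point $x$.
**Output:** A point of $\Omega$.

1. **repeat** $J$ times
2. $\quad$ Draw $\xi\sim\gamma$ and put $y\leftarrow x-\Phi\xi$
3. $\quad$ Add to $\xi$ a uniform vector from $[-\eta,\eta]^d$; abort if $\xi\notin B_y$
4. $\quad$ **repeat** $J$ times
5. $\quad\quad$ Draw a velocity $w\sim\gamma$ and an exponential time $\tau$ of mean $1$
6. $\quad\quad$ Follow $\ddot\xi=-\xi$ for time $\tau$, reflecting off the facets of $B_y$
7. $\quad$ $x\leftarrow y+\Phi\xi$
8. **return** $x$

---

The outer loop is the proximal sampler of Lee et al. (2021). The inner loop is the reflective Hamiltonian Monte Carlo method of Pakman and Paninski (2014), with random durations. Every call starts from the same point, so we must show that the algorithm forgets a typical *fixed* start. A spectral gap would not suffice for this.

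### 4.1 The Outer Chain

In the *ideal chain*, steps 3–6 are replaced by an exact draw from $\gamma_y$. Its stationary distribution is $\mu$.

**Proposition 11** (Forgetting a typical start)**.** *After $J$ steps of the ideal chain from $x$, the total variation distance to $\mu$ is at most $\epsilon$ on average over $x\sim\mu$.*

*Proof.* Choose coordinates in which $\Phi\Phi^\top=I$. At stationarity, step 2 produces $Y=X+G$ with $G$ standard Gaussian. Let $A(y):=\operatorname{Cov}(X\mid Y=y)$ and $a(y):=\|A(y)\|\le1$.

We first show that $a(Y)$ is usually small. Put $S:=(I+\Sigma)/(1+t)$. By (3), $S\preceq I$. So we can write $G=G_1+G_2$ with independent Gaussians of covariances $I-S$ and $S$. The log-concave vector $X+G_1$ has covariance $tS$. By Theorem 2, its conditional covariance $A^+$ given $Y$ satisfies $A^+\preceq2tS$ except with probability $e^{-1/(C_0t)}$. On that event, computing the Hessian of the potential of $Y$ in two ways gives
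$$I-A=S^{-1}-S^{-1}A^+S^{-1}\succeq(1-2t)I,$$
whence $a(Y)\le1/2$.

Let $\mathsf K$ be the transition operator of the successive vectors $Y_0,Y_1,\dots$, and put $\bar f(x):=\mathbf Ef(x+G)$. Then $\nabla\mathsf Kf(y)=\operatorname{Cov}(X,\bar f(X)\mid y)$. The Cauchy–Schwarz and Brascamp–Lieb inequalities yield
$$|\nabla\mathsf Kf(y)|^2\le a(y)\operatorname{Var}(\bar f(X)\mid y)\le a(y)\,\mathsf K|\nabla f|^2(y).$$
If $|f|\le1$, the first of these inequalities gives $|\nabla\mathsf Kf|\le1$. By induction,
$$|\nabla\mathsf K^{j+1}f(y)|^2\le\alpha(y)^2:=\mathbf E\big[a(Y_0)\cdots a(Y_{j-1})\mid Y_0=y\big].$$

Let $k(y,\cdot)$ be the transition density of $\mathsf K^{j+1}$. By duality, each partial derivative of $k(y,\cdot)$ with respect to $y$ has $L^1$ norm at most $\alpha(y)$. Apply (1) to $k(\cdot,y')$ and integrate over $y'$. As $\mathbf Ek(Y,\cdot)$ is the stationary density, the expected $L^1$ distance to it is $O(n^{3/2})\,\mathbf E\alpha(Y)$. By stationarity,
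$$\mathbf E\alpha(Y)^2\le2^{-j}+je^{-\log^2(n/\epsilon)} .$$
Take $j=J-2$. Passing from $x$ to $Y_0$, and from $Y_{J-1}$ to the output, cannot increase the average distance. □

### 4.2 The Inner Chain

We use two standard facts about Hamiltonian flows with reflection (Cornfeld et al., 1982; Pakman & Paninski, 2014). First, the flow is defined for almost every initial state and preserves $\gamma_y\otimes\gamma$. Second, at stationarity the expected number of reflections per unit time on a facet equals the flux. This is the density of the slack at zero times the expected negative part of its time derivative.

**Proposition 12** (Entropy contraction)**.** *Suppose the law of $\xi$ has a bounded density with respect to $\gamma_y$. Then steps 5–6 multiply its relative entropy with respect to $\gamma_y$ by at most $3/4$.*

The proof is in Appendix A.2. Related entropy bounds are known for smooth targets (Mitra et al., 2026), and $L^2$ bounds are known with reflection (Eberle & Lörler, 2024). Our use of a transport potential along reflected paths, and its smoothing, follow Wang (2026).

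### 4.3 Implementation

Step 6 may involve many reflections, so we cannot inspect every constraint after each one. Instead we divide each slack among the few coordinates it depends on, as in distributed threshold monitoring (Cormode et al., 2011).

Call $(y,\xi)$ *stationary* if $y+\Phi\xi\sim\mu$ and $\xi\sim\gamma$ are independent. Then $\xi\sim\gamma_y$ given $y$, and steps 5–6 preserve stationarity. Call a probability *negligible* if it is $O((\epsilon/n)^2)$.

**Proposition 13** (Cost of a trajectory)**.** *From a stationary state, steps 5–6 can be simulated with $m\bar\kappa^3\log^{O(1)}(n/\epsilon)$ expected operations, by a procedure that aborts with negligible probability.*

*Proof.* The slack of $e=(u,v)$ is a constant plus $c_e\cdot\xi$, where $c_e:=\Phi_v-\Phi_u$ has $k_e\le2\bar\kappa$ nonzeros. Write $D_e:=D(u,v)$. By (iii) and the Cauchy–Schwarz inequality,
$$\sum_e|c_e|/\sqrt{D_e}\le m\sqrt{\bar\kappa}.\tag{4}$$

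*The procedure.* We store each coordinate in the form $\alpha_i\cos s+\beta_i\sin s$. Times, including the random $\tau$, are represented by a point on the unit circle and a number of turns. All crossing times below then come from quadratic equations.

Every constraint holds a *certificate*. When it is issued, let $\hat g:=\max(g_e,\eta)$. The certificate allows each $\xi_i$ with $c_{ei}\ne0$ to move by $\hat g/(2k_e|c_{ei}|)$ from its current value. It is reissued as soon as one coordinate exhausts its allowance. While it holds, the slack changes by at most $\hat g/2$.

We *flag* the constraint if $g_e\le\eta$ at the time of issue. An unflagged constraint cannot be hit, and a flagged one has slack at most $3\eta/2$. If two constraints are flagged at once, we abort. Otherwise we recompute the hitting time of the flagged constraint, if any, after every event.

For each coordinate we keep the endpoints of its allowed intervals in two heaps, and a global heap holds the next exit time of each coordinate. A reissue for $e$ touches only $k_e$ coordinates. So does a reflection $w\leftarrow w-2(c_e\cdot w)c_e/|c_e|^2$. Hence each event costs $O(\bar\kappa\log(md))$, and the initialization costs $O(m)$ times as much.

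*The number of events.* At each fixed time, $y+\Phi\xi$ has law $\mu$ and $w$ is an independent standard Gaussian. In particular, $g_e$ has density at most $1/\sqrt{D_e}$. Since $\mathbf E\tau=1$, the expected number of reflections on $e$ is at most $|c_e|/\sqrt{D_e}$.

Over the lifetime of an expired certificate, the integral of $\sum_i|c_{ei}w_i|$ is at least $\hat g/(2k_e)$, while $\max(g_e,\eta)\le3\hat g/2$. The number of reissues for $e$ is therefore at most
$$3k_e\int_0^\tau\frac{\sum_i|c_{ei}w_i|}{\max(g_e,\eta)}\,ds .$$
Its expectation is $O\big(k_e^{3/2}|c_e|\log\eta^{-1}/\sqrt{D_e}\big)$. Summing by (4) gives the time bound.

*The probability of aborting.* Two given slacks are both below $3\eta$ with probability at most $\eta^2n^{O(1)}$. For nonparallel constraints this follows from $\Sigma\succeq n^{-O(1)}I$ and the planar density bound. For opposite constraints the inscribed cube excludes it.

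Except with negligible probability, both $\tau$ and the conserved energy $|\xi|^2+|w|^2$ are at most $(n/\epsilon)^{O(1)}$. The speeds of all slacks then obey a bound of the same form. Two simultaneous flags thus force two slacks below $3\eta$ at one of $\eta^{-1}(n/\epsilon)^{O(1)}$ fixed times. The union bound gives probability $\eta\,(n/\epsilon)^{O(1)}$, which is negligible by the choice of $\eta$. □

### 4.4 Proof of Theorem 1

Suppose first that the frame is valid and the stored point is exactly uniform.

Consider one outer iteration from $x\sim\mu$. Step 2 produces a stationary state. Step 3 moves $\xi$ and $y+\Phi\xi$ by at most $\eta\,(n/\epsilon)^{O(1)}$. The slacks have densities $n^{O(1)}$, so the resulting state is at negligible total variation distance from a stationary one. For the same reason, the cube $\xi+[-\eta,\eta]^d$ lies in $B_y$ except with negligible probability.

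When it does, the uniform distribution on the cube has relative entropy $O(d\log\eta^{-1}+|\xi|^2)$ with respect to $\gamma_y$. Proposition 12 and Pinsker's inequality then show that the actual and the ideal transitions from $x$ are at negligible distance, on average over $x\sim\mu$. The ideal chain remains stationary, so these errors add up over the $J$ iterations. By Proposition 11, the output with exact trajectories is within $O(\epsilon)$ of $\mu$, on average over the stored point.

For the running time, couple the state after each execution of step 3 with a stationary state. The coupling fails, or the simulation aborts, with total probability $O(\epsilon)$. By Proposition 13, the stationary run has expected cost at most $\mathcal T:=m\bar\kappa^3\log^{O(1)}(n/\epsilon)$. We abort any call that exceeds $\mathcal T/\epsilon$ operations. This adds $O(\epsilon)$ to the average error, and makes the expected cost at most $\mathcal T+O(\epsilon)\mathcal T/\epsilon=O(\mathcal T)$.

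By Markov's inequality, the error exceeds $\delta$ with probability $O(\epsilon/\delta)$ over the stored point. An invalid frame and the inexactness of the stored point add $2\epsilon$ to this probability and $O(\mathcal T)$ to the expected cost. The total probability is at most $\delta$ by the choice of $\epsilon$. For linear extensions, it only remains to sort the coordinates. □

## 5. Discussion

We have shown that, after polynomial preprocessing and in exact arithmetic, an almost uniform linear extension costs little more than a topological sort. The reason is geometric. Difference constraints make posterior covariances nonnegative, and so turn them into random walks on the elements. A few such walks reveal which elements move together, and this information fits in a sparse matrix.

The result is asymptotic. We have not optimized the degree of the preprocessing, and the factor $\kappa$ is much too large for the instances of Talvitie and Koivisto (2024). We also make no claim about bit complexity, which would require controlling rounding errors along the trajectories. On the other hand, the Hamiltonian steps preserve the uniform distribution for any choice of $\Phi$, so cheap heuristic frames could be tried in practice.

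Several questions remain. Can $\kappa$ be made polylogarithmic? Can a frame be found in almost linear time, so that the first sample is as cheap as the later ones? And for dense cover graphs, must a sampler look at all $m$ constraints, or can the cost per sample be reduced to $n^{1+o(1)}$?

## Appendix A. Deferred Proofs

### A.1 Proof of Proposition 6

We rescale $X$ by $R^{-1/2}$, which leaves $Q$ unchanged. Now the noise has variance $1$, we have $D\le1$ within clusters, and $D\ge p^{-18}$ between clusters. We may assume that the number $q$ of clusters is at least $2$.

We first show that the potential of the roots alone has a small gradient, and then extend this to the clusters. The first step uses an argument of Razborov (1992) from circuit complexity, which we include in the form needed.

**Lemma 14** (Razborov)**.** *Let $f\ge0$ be submodular on the subsets of a finite set $S$, with $f(\emptyset)=f(S)=0$. If the sets $A_1,\dots,A_h$ separate every two elements, then $\max f\le2\sum_i\big(f(A_i)+f(\bar A_i)\big)$.*

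*Proof.* Nonnegativity and submodularity bound the value of $f$ on a union or an intersection of two sets by the sum of their values. Let $H_i$ be a uniformly random union of the atoms generated by $A_1,\dots,A_i$. If $H,H'$ are independent copies of $H_{i-1}$, then both $(H\cap A_i)\cup(H'\cap\bar A_i)$ and $(H\cup A_i)\cap(H'\cup\bar A_i)$ are distributed as $H_i$. Therefore
$$\begin{aligned}2\,\mathbf Ef(H_i)&\le\mathbf E\big[f(H\cap A_i)+f(H\cup A_i)+f(H'\cap\bar A_i)+f(H'\cup\bar A_i)\big]\\&\le2\,\mathbf Ef(H_{i-1})+f(A_i)+f(\bar A_i).\end{aligned}$$
The set $H:=H_h$ is a uniform subset of $S$, and so is $H':=H\triangle\bar A$ for any fixed $A$. Since $A=(H\cap H')\cup(\bar H\cap\bar H')$, we get $f(A)\le4\,\mathbf Ef(H_h)$. □

**Lemma 15** (Distant terminals)**.** *Let $S$ be the set of roots, and let $U$ and $Y$ be as in Section 2.3 for the terminals $S$. Then $\mathbf E|\nabla U(Y)|^2=\tilde O(p^2)\,q$.*

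*Proof.* Normalize so that $\min U=0$. Integration by parts gives
$$\mathbf E[\nabla U(Y)\cdot(Y-c)]=q-1\quad\text{for every }c.\tag{5}$$
Taking $c$ to be a minimizer and using convexity, we get $\mathbf EU(Y)\le q$.

Put $\ell:=p^{-9}$, $a:=p^{-3}$, and $h:=\lceil30\log n\rceil$. We will find a cube of side $a$ on whose vertices $U=\tilde O(q)$.

*Step 1: a few cheap directions.* For $i=1,\dots,h$, take independent copies $Y_i,Y_i'$ of $Y$, and write them as $M_i\pm Z_i$. The function $\Gamma_i(z):=U(M_i+z)+U(M_i-z)$ is convex, even, and invariant under adding constants. Submodularity gives $\Gamma_i(|z|)\le\Gamma_i(z)$, with coordinatewise absolute values.

Let $\chi_i$ be a triangle wave with slopes $\pm1$, period $\ell$, range $[-\ell/4,\ell/4]$, and an independent uniform phase. On a bounded interval, $\chi_i$ is a composition of shifts, negations, and absolute values. Let $\phi_i$ be the vector $\chi_i(Z_i)$ clipped to $[0,ha]$. The clipped value of $s$ is the average of $|s|$ and $ha-|s-ha|$. Hence
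$$\Gamma_i(\phi_i)\le\Gamma_i(Z_i)=U(Y_i)+U(Y_i').$$
Let $c$ be the average of the $M_i$, and let $\bar\Gamma$ be the average of the $\Gamma_i(Z_i)$. By convexity and $U\ge0$,
$$U(c)\le\bar\Gamma,\qquad U(c\pm\phi_i/h)\le\bar\Gamma,\qquad\mathbf E\bar\Gamma\le2q .$$

Let $A_i$ be the set of coordinates where $\chi_i(Z_i)>0$. Each coordinate of $\phi_i/h$ differs from that of $a\mathbf1_{A_i}$ with probability at most $2ha/\ell$.

The difference of two coordinates of $Z_i$ is log-concave with variance at least $\ell^2/2$. Its density is thus unimodal and at most $\sqrt2/\ell$, and modulo $\ell$ its density is at most $(1+\sqrt2)/\ell$. So with probability at least $1/2$, the difference is at distance at least $\ell/10$ from $\ell\mathbb Z$. In that case the random phase separates the two coordinates with probability at least $1/5$. Consequently the sets $A_i$ separate all pairs with probability at least $3/4$.

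By Markov's inequality, we can fix an outcome in which the $A_i$ separate all pairs, $\bar\Gamma\le8q$, and the total number of differing coordinates is at most $8h^2aq/\ell$.

*Step 2: the whole cube.* Put $\Delta(z):=U(c+z)-U(c)-\nabla U(c)\cdot z$. This function is nonnegative and has Hessian at most $I$. Hence $|\nabla\Delta|^2\le2\Delta$ and
$$\Delta(z+z')\le2\Delta(z)+|z'|^2 .$$
The set function $f(A):=\Delta(a\mathbf1_A)$ satisfies the assumptions of Lemma 14, and $f(\bar A)=\Delta(-a\mathbf1_A)$. Since $\Delta(\phi_i/h)+\Delta(-\phi_i/h)\le2\bar\Gamma$ and $a^3=\ell$,
$$\sum_i\big(f(A_i)+f(\bar A_i)\big)\le4h\bar\Gamma+16h^2q=\tilde O(q).$$
So $f=\tilde O(q)$ everywhere. As $\nabla U(c)\cdot\mathbf1=0$, every $A$ satisfies
$$U(c+a\mathbf1_A)\le U(c+a\mathbf1_A)+U(c+a\mathbf1_{\bar A})=2U(c)+f(A)+f(\bar A)=\tilde O(q).$$

*Step 3: the gradient.* Given $y$, let $A$ be the set of coordinates where $\nabla U(y)$ is positive. The gradient sums to zero, so convexity gives
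$$\tfrac a2\|\nabla U(y)\|_1\le U(c+a\mathbf1_A)+\nabla U(y)\cdot(y-c).$$
By (5), $\mathbf E\|\nabla U(Y)\|_1=\tilde O(p^3)q$. Moreover, $\nabla U(Y)=\mathbf E[G\mid Y]$, so $\mathbf E\|\nabla U(Y)\|_4^4\le3q$. Hölder's inequality bounds $\mathbf E|\nabla U|^2$ by the first quantity to the power $2/3$ times the second to the power $1/3$. □

*Proof of Proposition 6.* Now let $U$ be the potential for $T$ and $U^S$ the potential for the roots. Put $F_c:=\mathbf E(\partial_cU^S)^2=\mathbf E\,\partial_c^2U^S$. By Lemma 15, $\sum_{c\in S}F_c=\tilde O(p^2)q$.

Let $W:=T\setminus S$. Fix $y_S$, and let $\pi$ be the conditional law of $Y_W$. Consider the operator $\mathcal A:=\nabla^*\nabla+\nabla^2_{WW}U$ on $L^2(\pi;\mathbb R^W)$. It is bounded below by a positive constant, because $\pi$ satisfies a Poincaré inequality and $\nabla^2_{WW}U$ is bounded and positive semidefinite with a positive definite mean. The formula of Helffer and Sjöstrand (1994) states that
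$$\operatorname{Cov}_\pi(f,g)=\mathbf E_\pi[\nabla f\cdot\mathcal A^{-1}\nabla g].$$

For a root $c$, define a field $\psi_c$ with values in $\mathbb R^T$ by $\psi_c:=e_c$ on $S$ and $\psi_c:=-\mathcal A^{-1}\nabla_W\partial_cU$ on $W$. Among fields with these values on $S$, it is the unique minimizer of
$$\mathcal E(\psi):=\mathbf E_\pi\Big[\tfrac12\sum_{u,v}Q_{uv}\big(\psi(u)-\psi(v)\big)^2+\sum_{v\in W}|\nabla_W\psi(v)|^2\Big],$$
since the first sum equals $\psi^\top\nabla^2U\psi$. The covariance formula gives
$$\mathcal E(\psi_c)=\mathbf E_\pi\partial_c^2U-\operatorname{Var}_\pi\partial_cU=\partial_c^2U^S,\tag{6}$$
$$\mathbf E_\pi\psi_c(v)=-\operatorname{Cov}_\pi(Y_v,\partial_cU)=\partial_c\,\mathbf E[Y_v\mid y_S]\qquad(v\in W).\tag{7}$$

Let $\Psi(v):=(\psi_c(v))_{c\in S}$. Projecting every $\Psi(v)$ onto the probability simplex fixes the values at the roots and does not increase $\sum_c\mathcal E(\psi_c)$. By uniqueness, each $\Psi(v)$ already lies in the simplex.

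Now average over $y_S$. Let $v\in W$ have root $c$, and put $\varphi(y_S):=\mathbf E[Y_v-Y_c\mid y_S]$. Then $\operatorname{Var}\varphi\le3$. By (7) and integration by parts,
$$\mathbf E[1-\psi_c(v)]=-\mathbf E\,\partial_c\varphi=-\operatorname{Cov}(\varphi,\partial_cU^S)\le\sqrt{3F_c}.$$
Call $v$ *stray* if $\psi_c(v)<3/4$. By regularity, the expected number of stray terminals is at most
$$8N\sum_c\sqrt{3F_c}=\tilde O(p)\,Nq=\tilde O(p)\,|T| .$$

As $Q$ is symmetric and stochastic, each stray terminal contributes at most $2$ to the sum in Proposition 6. Two non-stray terminals in different clusters satisfy $|\Psi(u)-\Psi(v)|^2\ge1/2$. By (6), such pairs contribute at most $4\sum_cF_c$ in expectation. □

### A.2 Proof of Proposition 12

Let $K_0$ be the initial relative entropy, and let $(\xi,w)$ be the state at time $\tau$. Write $K$ for the relative entropy of $\xi$ with respect to $\gamma_y$. Write $K'$ for the expected relative entropy, with respect to $\gamma$, of $w$ given $\xi$. The flow preserves $\gamma_y\otimes\gamma$, so $(\xi,w)$ has a bounded density with respect to it. Convexity and the chain rule give $K+K'\le K_0$. It suffices to show that $K\le3K'$.

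Let $B$ be the intersection of $B_y$ with a large ball, and put $\vartheta:=-\log\gamma_y(B)$. By Brenier's (1991) theorem, the gradient of a convex function $\psi$ maps the law of $\xi$ to $\gamma$ conditioned on $B$. We may take $\psi$ finite on $\mathbb R^d$ with all its subgradients in $B$. Put $z:=\xi-\nabla\psi(\xi)$, and let $M$ be the almost-everywhere Hessian of $\psi$ at $\xi$. The change-of-variables formula (McCann, 1997) shows that $M\succ0$ almost surely and
$$K=\mathbf E\big[\log\det M+\xi\cdot z-\tfrac12|z|^2\big]+\vartheta.\tag{8}$$

Let $\tilde\psi$ be a mollification of $\psi$. Its gradient also lies in $B$. Follow the quantity $g:=w\cdot(\xi-\nabla\tilde\psi(\xi))$ along the trajectory. Between reflections,
$$\dot g=|w|^2-w^\top\nabla^2\tilde\psi\,w-\xi\cdot(\xi-\nabla\tilde\psi).$$
At a reflection on a facet with outer unit normal $\nu$, the quantity $g$ changes by $-2(w\cdot\nu)\,\nu\cdot(\xi-\nabla\tilde\psi)$. This is nonpositive because $\nabla\tilde\psi\in B_y$.

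Initially $\mathbf Eg=0$. Since $\tau$ is an independent exponential variable of mean $1$,
$$\mathbf Eg(\tau)\le\mathbf E\int_0^\tau\dot g\,ds=\mathbf E\dot g(\tau).$$
Let the mollification radius tend to zero. The gradients converge boundedly and the positive semidefinite Hessians converge to $M$, almost everywhere. By Fatou's lemma,
$$\mathbf E[w\cdot z]\le\mathbf E\big[|w|^2-w^\top Mw-\xi\cdot z\big].\tag{9}$$

Given $\xi$, the law of $w$ has nonnegative relative entropy with respect to both $N(0,M^{-1})$ and $N(-z,I)$. Averaged over $\xi$, these two facts read
$$\mathbf E\big[|w|^2-w^\top Mw+\log\det M\big]\le2K',\qquad\mathbf E\big[-w\cdot z-\tfrac12|z|^2\big]\le K'.$$
Adding them to (9) and using (8) gives $K\le3K'+\vartheta$. As the ball grows, $\vartheta$ tends to zero. □

## References

Awerbuch, B. (1985). Complexity of network synchronization. *Journal of the ACM*, *32*(4), 804–823.

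Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, *27*(4), 1903–1921.

Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, *22*(4), 366–389.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, *44*(4), 375–417.

Bubley, R., & Dyer, M. (1999). Faster random generation of linear extensions. *Discrete Mathematics*, *201*, 81–88.

Cormode, G., Muthukrishnan, S., & Yi, K. (2011). Algorithms for distributed functional monitoring. *ACM Transactions on Algorithms*, *7*(2), Article 21.

Cornfeld, I. P., Fomin, S. V., & Sinai, Ya. G. (1982). *Ergodic Theory*. Springer.

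Darwiche, A., & Marquis, P. (2002). A knowledge compilation map. *Journal of Artificial Intelligence Research*, *17*, 229–264.

Eberle, A., & Lörler, F. (2024). Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv:2412.16710.

Fakcharoenphol, J., Rao, S., & Talwar, K. (2004). A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, *69*(3), 485–497.

Goodman, J., & Sokal, A. D. (1989). Multigrid Monte Carlo method. Conceptual foundations. *Physical Review D*, *40*(6), 2035–2071.

Gu, A., Shi, B., Tian, K., & Yang, H. (2026). Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.

Helffer, B., & Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics*, *74*, 349–409.

Huber, M. (2006). Fast perfect sampling from linear extensions. *Discrete Mathematics*, *306*(4), 420–428.

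Kannan, R., Lovász, L., & Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete & Computational Geometry*, *13*, 541–559.

Karlin, S., & Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities. I. *Journal of Multivariate Analysis*, *10*(4), 467–498.

Karzanov, A., & Khachiyan, L. (1991). On the conductance of order Markov chains. *Order*, *8*(1), 7–15.

Klartag, B., & Lehec, J. (2025). Isoperimetric inequalities in high-dimensional convex sets. *Bulletin of the American Mathematical Society*, *62*. arXiv:2406.01324.

Lee, Y. T., Shen, R., & Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. In *Proceedings of COLT 2021*.

Liu, Y. P., Peng, R., Stepin, A., & Tang, C. (2026). Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706.

Lovász, L., & Vempala, S. (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *Proceedings of FOCS 2006*, pp. 57–68.

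Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, *30*(3), 307–358.

McCann, R. J. (1997). A convexity principle for interacting gases. *Advances in Mathematics*, *128*(1), 153–179.

Mitra, S., Srinivasan, V., Wang, X., & Wibisono, A. (2026). Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902.

Pakman, A., & Paninski, L. (2014). Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. *Journal of Computational and Graphical Statistics*, *23*(2), 518–542.

Razborov, A. A. (1992). On submodular complexity measures. In *Boolean Function Complexity*, pp. 76–83. Cambridge University Press.

Stanley, R. P. (1986). Two poset polytopes. *Discrete & Computational Geometry*, *1*, 9–23.

Talvitie, T., & Koivisto, M. (2024). Approximate counting of linear extensions in practice. *Journal of Artificial Intelligence Research*, *81*, 643–681.

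Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*(4), 389–434.

Wang, H. (2026). Optimal mixing of random-to-random shuffling on linear extensions. arXiv:2611.19829.
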